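# The Limits of Incentive Invariance in Entropy-Regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive design for a Markov decision process (MDP), a leader offers side payments to steer a follower who plays an entropy-regularized best response. Ma et al. showed that potential-based shaping of the follower's reward preserves the optimal incentive. We determine how far this invariance extends. First, when every state-action pair can be paid, we characterize the changes of reward and temperature that preserve an optimal incentive for all costs. This requires only that decision states are reachable and the leader is not indifferent among policies. Next, we allow payment on a single pair. On communicating transition graphs with no deterministic decisions, and for transition probabilities outside an algebraic hypersurface, two followers that share a positive optimal payment at sufficiently many unit prices have equal temperatures and differ only by shaping. Under an explicit alignment and nondegeneracy condition, and on compact sets of followers, the number of small prices needed is exactly $n+1$, where $n$ is the dimension of the policy space. Finally, we show that this rigidity is unstable. For $K$ bounded payments and fixed temperature and discount, two followers can behave very differently in all but $O(\log^K(1/\epsilon))$ states while giving the leader the same objective to within $\epsilon$. The exponent $K$ is optimal.

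## 1 Introduction

A leader who designs incentives rarely knows the follower's reward, and it is not obvious that the leader needs to. The reward has one entry for each state-action pair. The leader, on the other hand, may control a single payment and cares about a single expected return. One would expect many different followers to call for the same incentive.

Ma et al. develop this idea for a follower who solves an entropy-regularized MDP. They propose a gradient method that builds no model of the reward. They also prove that rewards related by potential-based shaping are *incentive-invariant*, meaning that they have the same optimal incentives (their Theorem 4). Shaping leaves the follower's entire policy unchanged under every payment, which appears to be much more than the leader requires.

In this work, we ask: *How much larger than shaping can the class of incentive invariances be?* The setting that looks most favorable to a larger class appears in the experiments of Ma et al. There, one pair is paid at a cost $c$ per unit, and the optimal payment is plotted against $c$. We show that for a broad class of stochastic MDPs, this one curve, unless it is identically zero, determines the temperature and the whole reward up to shaping. In these MDPs their invariance theorem cannot be improved.

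**Related work** Ng et al. (1999) introduced potential-based shaping and showed it to be necessary for preserving optimal policies when the dynamics and reward are unknown. For a fixed entropy-regularized MDP, the optimal policy determines the reward exactly up to shaping (Cao et al., 2021; Skalse et al., 2023). Schlaginhaufen & Kamgarpour (2026) extend this to Borel spaces. Amin et al. (2017) identify a reward by adding chosen task rewards and observing the resulting behavior. These results use behavior throughout the state space. Our Theorems 2 and 3 reach the same conclusion from one number per price, with no observation of the policy and with the temperature unknown.

Kalouptsidi et al. (2021) study which counterfactuals survive the ambiguity left by the policy in dynamic discrete choice. Kusaka et al. (2026) show that this ambiguity can bias the gradient of a leader who changes the dynamics. We study the converse question of how much further ambiguity a paying leader can tolerate.

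Several of our techniques have precedents. Recovering parameters from limiting behavior is known as identification at infinity (Chamberlain, 1986), and Fefferman (1994) recovers a generic neural network from its output. The use of Hilbert's basis theorem in observability goes back to Sontag (1979). Sontag (2002) shows that, in an analytic family with $p$ parameters, $2p+1$ generic experiments distinguish whatever can be distinguished. That result does not say what is distinguishable, and our count for $p=n+1$ is exactly $p$. Our instability proof combines a smoothness argument in the spirit of Mandache (2001) with the Borsuk–Ulam theorem, as used for nonlinear widths by DeVore et al. (1989).

**Our contributions**

1. With all pairs payable, all decision states reachable and a leader who is not indifferent, we characterize invariance under all costs. The temperature must be unchanged, and the change of reward must be irrelevant at every state where the leader's reward is relevant (Theorem 1).

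2. With one payable pair and a linear cost, only shaping preserves positive optimal payments across prices. This holds for generic probabilities on any communicating graph whose decisions are all stochastic. One exceptional hypersurface serves for all leaders, initial distributions and followers (Theorem 2).

3. Under an explicit alignment and nondegeneracy condition, any $n+1$ sufficiently small prices identify a follower from a compact set, up to shaping. No $n$ such prices do so if the set has nonempty interior (Theorem 3).

4. Approximate invariance is far more common. In every MDP with $K$ bounded payments, prescribed disagreement in all but $O(\log^K(1/\epsilon))$ states can be hidden from the leader's objective to within $\epsilon$. An example shows that the exponent is optimal (Theorem 4).

## 2 Preliminaries and Problem Formulation

**Notations** An MDP has a finite state set $S$, finite action sets $A(s)$, transition probability vectors $P_{sa}\in\mathbf R^S$, an initial distribution $\mu$ and a discount factor $\gamma\in(0,1)$. The set of state-action pairs is $\Omega$, and $e_z\in\mathbf R^\Omega$ is the indicator of a pair $z$. A *decision state* has at least two actions. Policies are stationary, and a policy is *interior* if it gives every action positive probability. The policy space has dimension
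$$n=\sum_{s\in S}(|A(s)|-1).$$

For a reward $R\in\mathbf R^\Omega$, we write $V_R^\pi$, $Q_R^\pi$ and $\mathrm{Adv}_R^\pi=Q_R^\pi-V_R^\pi$ for the *unregularized* value, state-action value and advantage. Let $d^\pi(s)=\sum_t\gamma^t\Pr(S_t=s)$ with $S_0\sim\mu$. Let $g_s^\pi(u)=\mathbb E_\pi[\gamma^{T_s}\mid S_0=u]$, where $T_s\ge0$ is the hitting time of $s$. The policy $\pi[s\to a]$ plays $a$ at $s$ and follows $\pi$ elsewhere.

**The leader's objective** The leader has a reward $R_1$ and receives $V_1(\pi)=\mu\cdot V_{R_1}^\pi$. The leader is *nontrivial* if $V_1$ is not constant over policies.

**Incentives as side payments** The entropy-regularized optimal policy $\pi_\rho$ for a reward $\rho$ at temperature one is
$$\pi_\rho(s,a)=\exp\big(\rho(s,a)+\gamma P_{sa}\cdot v-v(s)\big),\tag{1}$$
where $v$ is the unique vector for which the right side is a policy. A *follower* is a pair $\theta=(r,\tau)$ consisting of a reward and a temperature $\tau>0$. Its response to a side payment $x$ is $\pi_{(r+x)/\tau}$. Define
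$$W(\rho)=V_1(\pi_\rho),\qquad U_\theta(x)=W\big((r+x)/\tau\big).$$
Given a cost $h$, an *optimal incentive* maximizes $U_\theta(x)-h(x)$ over $x\ge0$. If only the pair $z$ can be paid, an *optimal payment at price* $c>0$ maximizes $U_\theta(te_z)-ct$ over $t\ge0$.

**Definition 1** (Shaping). *A shaping term is a reward $(s,a)\mapsto\gamma P_{sa}\cdot\phi-\phi(s)$ with $\phi\in\mathbf R^S$. Followers $(r,\tau)$ and $(r',\tau')$ are equivalent if $\tau=\tau'$ and $r'-r$ is a shaping term.*

We do not require $\phi$ to vanish at absorbing states. By equation 1, $\pi_\rho=\pi_{\rho'}$ if and only if $\rho'-\rho$ is a shaping term. Equivalent followers therefore have the same optimal incentives, which is the theorem of Ma et al. Moreover, $\pi_{\log\pi}=\pi$ for every interior $\pi$. Hence each follower is equivalent to exactly one follower of the form $(\tau\log\pi,\tau)$.

**Problem 1** (Converse of incentive invariance). *Determine when two followers that are not equivalent have the same optimal incentives.*

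We use three standard identities. The first is the performance difference formula (Kakade & Langford, 2002):
$$V_1(\pi')-V_1(\pi)=\sum_{s,a}d^{\pi'}(s)\,\pi'(s,a)\,\mathrm{Adv}^\pi_{R_1}(s,a).\tag{2}$$
The second is its form for a switch at one state:
$$V_R^{\pi[s\to a]}-V_R^\pi=\kappa\,\mathrm{Adv}_R^\pi(s,a)\,g_s^\pi.\tag{3}$$
Here $\kappa\ge1$ is the discounted number of visits to $s$, starting from $s$, under $\pi[s\to a]$. The third is
$$\frac{d}{dt}\Big|_{t=0}\pi_{\rho+t\delta}(s,a)=\pi_\rho(s,a)\,\mathrm{Adv}_\delta^{\pi_\rho}(s,a).\tag{4}$$
It follows by differentiating equation 1, since normalization forces the derivative of $v$ to be $V_\delta^{\pi_\rho}$.

**Lemma 1.** *The function $W$ extends holomorphically to $\{\rho\in\mathbf C^\Omega:\|\mathrm{Im}\,\rho\|_\infty<(1-\gamma)^{3/2}\}$, where $|W|\le2\|R_1\|_\infty/(1-\gamma)$.*

*Proof.* See Appendix A.1. ∎

For a deterministic policy $\sigma$, let $\Omega_\sigma$ be the set of $n$ pairs that it does not use. Let $\alpha^\sigma(\rho)$ be the restriction of $\mathrm{Adv}^\sigma_\rho$ to $\Omega_\sigma$. The linear map $\alpha^\sigma$ is the identity on rewards supported in $\Omega_\sigma$, and its kernel is the space of shaping terms.

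**Lemma 2.** *For each deterministic $\sigma$ there is a function $F_\sigma$, analytic near $0\in\mathbf R^{\Omega_\sigma}$, such that*
$$W(\rho)=F_\sigma\big(\exp\alpha^\sigma(\rho)\big)$$
*whenever all entries of $\alpha^\sigma(\rho)$ are sufficiently negative. The exponential is taken entrywise. Moreover, $F_\sigma(0)=V_1(\sigma)$, and $\partial_jF_\sigma(0)=d^\sigma(s)\,\alpha_j^\sigma(R_1)$ for $j=(s,a)$.*

*Proof.* The reward $\rho$ differs from $\mathrm{Adv}_\rho^\sigma$ by a shaping term. Put $w=\exp\alpha^\sigma(\rho)$ and $w_{s,\sigma(s)}=1$. For the shaped reward, the normalization in equation 1 reads
$$\sum_a w_{sa}\exp\big(\gamma P_{sa}\cdot v-v(s)\big)=1\qquad(s\in S).$$
When $w$ vanishes on $\Omega_\sigma$, the vector $v=0$ is a solution, and the Jacobian in $v$ is the invertible matrix $\gamma P_\sigma-I$. By the implicit function theorem, $v$ and the policy are analytic in $w$ near zero. The derivative formula follows from equation 2 with $\pi=\sigma$. ∎

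## 3 Incentive Invariance when Every Pair Can Be Paid

**Definition 2** (Relevant states). *For a reward $R$, let $D(R)$ be the set of states $s$ such that $Q_R^\sigma(s,\cdot)$ is nonconstant for some deterministic policy $\sigma$.*

The set $D(R)$ is empty exactly when $R$ is a shaping term. Call a cost *admissible* if it is Lipschitz, has a Lipschitz gradient, and tends to infinity with $\|x\|$. The first two conditions are those of Ma et al., and the third ensures that an optimum exists.

**Theorem 1.** *Suppose that the leader is nontrivial and that every decision state is reachable from $\mu$ under some policy. For followers $\theta=(r,\tau)$ and $\theta'=(r',\tau')$, the following are equivalent.*

*(a) For every admissible cost, they have a common optimal incentive in $\mathbf R_+^\Omega$.*

*(b) $U_\theta=U_{\theta'}$.*

*(c) $\tau=\tau'$ and $D(R_1)\cap D(r'-r)=\emptyset$.*

*Proof.* See Appendix A.2. ∎

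**Remark 1.** Condition (c) can allow more than shaping. Take two initial states $s_1,s_2$. At each, the follower either terminates or moves to a common state $k$, whose two actions both terminate. Let the leader be rewarded only for one action at $s_1$, so that $D(R_1)=\{s_1\}$. Every change of the follower's reward at $s_2$ is then an invariance. A bonus for one action at $k$ is not, although the leader earns nothing at $k$.

## 4 Incentive Invariance when a Single Pair Can Be Paid

### 4.1 The case with generic transition probabilities

A *transition graph* $\Gamma$ specifies the support $\Gamma(s,a)$ of each $P_{sa}$. The transition functions with exactly these supports form a product of open simplices $\mathcal P_\Gamma$, which we equip with Lebesgue measure.

**Assumption 1.** *Every state is a decision state, except possibly one absorbing terminal state. Every decision state can be reached from every other. At each decision state, $|\Gamma(s,a)|\ge2$ for all $a$.*

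The graph may be sparse, as in a connected gridworld in which every move can slip.

**Theorem 2.** *Fix $\gamma$ and a graph $\Gamma$ satisfying Assumption 1. There are an integer $N_0$ and a polynomial $q$, not identically zero on $\mathcal P_\Gamma$, with the following property. Take any $P\in\mathcal P_\Gamma$ with $q(P)\ne0$, any $\mu$ and $R_1$, any pair $z$ at a decision state, and any two followers $\theta,\theta'$ that are not equivalent.*

*(a) If the leader is nontrivial, then $t\mapsto U_\theta(te_z)-U_{\theta'}(te_z)$ is nonconstant on every open interval.*

*(b) The followers have a common positive optimal payment on $z$ at no more than $N_0$ prices.*

*Proof.* See Appendix A.3. ∎

Suppose that some payment on $z$ raises the leader's value against $\theta$. Then all optimal payments at small prices are positive. By part (b), a follower that shares an optimal payment with $\theta$ at every price must be equivalent to $\theta$.

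The mechanism is as follows. As the payment grows, the follower abandons each of $n$ actions at its own exponential rate. Stochastic transitions generically make these rates rationally independent, so their contributions to the leader's value cannot cancel.

**Remark 2.** Some transition functions must be excluded. Suppose that two unpaid actions at one state have the same transition vector and leader reward, but different follower rewards. Exchanging those follower rewards preserves $U_\theta(te_z)$ and is not shaping. If deterministic decisions are allowed, the graph alone can force two transition vectors to coincide.

### 4.2 The case with finitely many prices

The polynomial and the bound in Theorem 2 are not explicit. When the payment pushes the follower toward the leader's preferred policy, we obtain a checkable condition and an exact count.

**Assumption 2.** *We have $n\ge1$, and there is a deterministic policy $\sigma$ such that:*

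1. *$d^\sigma(s)>0$ at every decision state;*
2. *$\alpha_j^\sigma(R_1)<0$ for all $j\in\Omega_\sigma$;*
3. *the gaps $\Delta_j=-\alpha^\sigma_j(e_z)$ are positive and pairwise distinct.*

This can be checked by solving the unregularized MDP with reward $e_z$ and evaluating the resulting policy. For example, let the leader pay for the one pair that it values, so that $R_1=e_z$, and let $\mu$ have full support. Under Assumption 1, Assumption 2 then holds for almost every $P$, by Lemma 4 in the appendix.

**Theorem 3.** *Suppose that Assumption 2 holds, and let $\Theta\subset\mathbf R^\Omega\times(0,\infty)$ be compact. There is $c_0>0$ such that every follower in $\Theta$ has a unique optimal payment at each price in $(0,c_0)$, and the following hold.*

*(a) Two followers in $\Theta$ with the same optimal payment at $n+1$ distinct prices in $(0,c_0)$ are equivalent.*

*(b) If $\Theta$ has nonempty interior, then for any $n$ prices in $(0,c_0)$ there are two inequivalent followers in $\Theta$ with the same optimal payment at all of them.*

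*For pairs of followers with equal temperatures, the same statements hold with $n$ prices in (a) and $n-1$ prices in (b).*

*Proof.* See Appendix A.4. ∎

A method may thus avoid representing the reward, as that of Ma et al. does. Under Assumption 2, however, exact solutions of $n+1$ of these scalar design problems contain as much information as the follower's policy and temperature together.

## 5 Approximate Incentive Invariance

The preceding theorems concern exact agreement. We now show that a small error tolerance changes the answer. Let $Z$ be a set of $K\ge1$ payable pairs, let payments lie in $[0,B]^Z$, and assume $\|R_1\|_\infty\le1$. For the cost $c\|x\|_1$, the choice $B=2/(c(1-\gamma))$ excludes no optimal incentive. For $\epsilon\in(0,1)$, define
$$\nu=\min\Big\{1,\frac{\tau(1-\gamma)^{3/2}}{B}\Big\},\qquad \ell=\Big\lceil\frac2\nu\log\frac{4K(4/\nu)^K}{(1-\gamma)\epsilon}\Big\rceil .$$

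**Theorem 4.** *Fix $K,B,\tau$ and $\gamma$.*

*(a) In every MDP, and for any interior policies $\pi^0,\pi^1$, there are followers $\theta,\theta'$ of temperature $\tau$ such that:*

- *$|U_\theta-U_{\theta'}|\le\epsilon$ on $[0,B]^Z$;*
- *at every state $s$, their unpaid policies are mixtures of $\pi^0(s,\cdot)$ and $\pi^1(s,\cdot)$;*
- *at all but at most $\ell^K$ states $s$, one unpaid policy equals $\pi^0(s,\cdot)$ and the other equals $\pi^1(s,\cdot)$, in an order that may depend on $s$.*

*(b) For all sufficiently small $\epsilon$, there is an instance in which any two followers of temperature $\tau$ with the first two properties have at least $C^{-1}\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)^K$ exceptional states in the third. The constant $C$ depends only on $K,B,\tau,\gamma$.*

*Proof.* See Appendix A.5. ∎

The bound $\ell^K$ does not depend on the size of the MDP. Take $\pi^0$ and $\pi^1$ to be nearly deterministic, with different actions at every decision state. In a large MDP, the two followers then disagree almost everywhere. Yet for every cost, an optimal incentive in $[0,B]^Z$ for one is $2\epsilon$-optimal for the other.

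## 6 Conclusion

We characterized the exact incentive invariances under unrestricted payments. In generic communicating MDPs with stochastic decisions, restricting the leader to one useful payment adds no invariance beyond shaping. Under Assumption 2, the number of small prices that reveal the follower is exactly $n+1$. Theorem 4 shows that approximate invariance is much broader, so with few payments the identification results do not yield a stable way to recover a large reward.

Two questions remain. We do not know how $N_0$ must grow with $n$ when the prices are not small. We also have no classification of single-payment invariances on the exceptional hypersurface or on graphs with deterministic decisions.

## References

K. Amin, N. Jiang, and S. Singh. Repeated inverse reinforcement learning. *NeurIPS*, 2017.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

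H. Cao, S. N. Cohen, and Ł. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.

G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 1986.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. Kalouptsidi, P. T. Scott, and E. Souza-Rodrigues. Identification of counterfactuals in dynamic discrete choice models. *Quantitative Economics*, 12, 2021.

S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

S. Kusaka, M. Kudo, T. Tanabe, A. Wachi, and Y. Akimoto. Reward-estimated hypergradient for bilevel reinforcement learning with black-box follower. arXiv:2611.11998, 2026.

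H. Ma, S. Han, A. Hemida, C. Kamhoua, and J. Fu. Adaptive incentive design for Markov decision processes with unknown rewards.

N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems*, 17, 2001.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, and A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. *ICML*, 2023.

E. D. Sontag. On the observability of polynomial systems, I. *SIAM Journal on Control and Optimization*, 17, 1979.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

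L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

## A Derivations and Proofs

### A.1 Proof of Lemma 1

Let $\vartheta=\sqrt{1-\gamma}$, so that $\cos\vartheta\ge(1+\gamma)/2$. If complex numbers $y_a$ satisfy $|\mathrm{Im}\,y_a|\le\vartheta$, then $\sum_ae^{y_a}$ lies in the sector $|\arg|\le\vartheta$ and has modulus at least $\cos\vartheta\sum_a|e^{y_a}|$. Hence the principal branch of $\log\sum_ae^{y_a}$ has imaginary part in $[-\vartheta,\vartheta]$. Its gradient, the complex softmax, has $\ell_1$-norm at most $1/\cos\vartheta$.

Suppose that $\|\mathrm{Im}\,\rho\|_\infty<(1-\gamma)\vartheta$. The operator
$$v\mapsto\Big(\log\sum_a\exp(\rho(s,a)+\gamma P_{sa}\cdot v)\Big)_{s\in S}$$
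maps the closed convex set $\{\|\mathrm{Im}\,v\|_\infty\le\vartheta\}$ to itself. It contracts the supremum norm there by the factor $\gamma/\cos\vartheta<1$. Its iterates from zero are holomorphic in $\rho$ and converge locally uniformly. The fixed point and its softmax policy are therefore holomorphic.

The series $\sum_t\gamma^t\mu^\top P_\pi^t(R_1)_\pi$ defining $W$ is dominated by
$$\|R_1\|_\infty\sum_{t\ge0}\frac{\gamma^t}{(\cos\vartheta)^{t+1}}=\frac{\|R_1\|_\infty}{\cos\vartheta-\gamma}\le\frac{2\|R_1\|_\infty}{1-\gamma}.\qquad∎$$

### A.2 Proof of Theorem 1

We first extend Definition 2 to randomized policies.

**Lemma 3.** *If $s\notin D(R)$, then $\mathrm{Adv}_R^\pi(s,\cdot)=0$ for every policy $\pi$.*

*Proof.* By Cramer's rule, $\det(I-\gamma P_\pi)\,(Q_R^\pi(s,a)-Q_R^\pi(s,a'))$ is affine in each row $\pi(k,\cdot)$ separately. It vanishes at all deterministic policies, so it vanishes identically. The determinant is nonzero. ∎

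The main step passes from a condition on single switches at visited states to a condition on all policies.

**Proposition 1.** *Suppose that every decision state is reachable from $\mu$. Suppose also that a reward $\delta$ satisfies*
$$d^\sigma(s)\,\mathrm{Adv}_{R_1}^\sigma(s,a)\,\mathrm{Adv}_\delta^\sigma(s,a)=0\tag{5}$$
*for every deterministic $\sigma$ and every $(s,a)$. Then $D(R_1)\cap D(\delta)=\emptyset$.*

*Proof.* All policies in this proof are deterministic. Call $(\sigma,s,a)$ a *conflict* if both advantages in equation 5 are nonzero. Call a state $k$ *clean* if every conflict has $g_s^\sigma(k)=0$. By equation 3, a single switch changes at most one of the two values $V_{R_1}(k)$ and $V_\delta(k)$ at a clean state $k$.

*Step 1: There are no conflicts.* States in the support of $\mu$ are clean by equation 5. We show that successors of clean states are clean.

Suppose instead that $k$ is clean, $P_{kb}(k')>0$, and a conflict $(\sigma,s,a)$ has $g_s^\sigma(k')>0$. Under $\sigma$, the state $s$ is unreachable from $k$. So $s\ne k$, and every path of $\sigma$ from $k'$ to $s$ avoids $k$. Put
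$$\sigma_0=\sigma,\qquad\sigma_1=\sigma[s\to a],\qquad\sigma_i'=\sigma_i[k\to b].$$
Then $g_s^{\sigma_0'}(k)>0$.

Let $p(\pi)=(V_{R_1}^\pi(k),V_\delta^\pi(k))$. We have $p(\sigma_0)=p(\sigma_1)$. Each of the switches
$$\sigma_0\to\sigma_0'\to\sigma_1'\to\sigma_1$$
preserves a coordinate of $p$, so two of them preserve the same coordinate. Since the endpoints agree, the third preserves it too. Let $R\in\{R_1,\delta\}$ be the corresponding reward.

Each of the three switches occurs at a state reachable from $k$ under the policy being switched. By equation 3, each has zero $R$-advantage and preserves the whole vector $V_R$. Thus $V_R^{\sigma_0}=V_R^{\sigma_1}$, which contradicts $\mathrm{Adv}_R^\sigma(s,a)\ne0$.

Every decision state is therefore clean. Since $g_s^\sigma(s)=1$, there are no conflicts.

*Step 2: The two value functions can be chosen independently.* Given $\sigma$ and $\tilde\sigma$, start from $\sigma$. Whenever some action $\tilde\sigma(k)$ has nonzero $R_1$-advantage under the current policy, switch to it. By Step 1, each switch has zero $\delta$-advantage and preserves $V_\delta$. Each state is switched at most once.

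At the final policy $\hat\sigma$, all actions of $\tilde\sigma$ have zero $R_1$-advantage. Consequently
$$V_\delta^{\hat\sigma}=V_\delta^\sigma,\qquad V_{R_1}^{\hat\sigma}=V_{R_1}^{\tilde\sigma}.$$

*Step 3: The relevant sets are disjoint.* Suppose that $s\in D(R_1)\cap D(\delta)$. By Step 2, there are a single policy $\hat\sigma$ and actions $a,a'$ with $\mathrm{Adv}_{R_1}^{\hat\sigma}(s,a)\ne0$ and $\mathrm{Adv}_\delta^{\hat\sigma}(s,a')\neq0$. By Step 1, switching to $a$ changes only $V_{R_1}$, and switching to $a'$ changes only $V_\delta$. The switch from $\hat\sigma[s\to a]$ to $\hat\sigma[s\to a']$ then changes both. This is a conflict, contrary to Step 1. ∎

We can now prove the theorem. Write $\delta=r'-r$.

*(c) implies (b).* By equations 2 and 4, the derivative of $W$ at $\rho$ in the direction $\delta$ is
$$\sum_{s,a}d^\pi(s)\,\pi(s,a)\,\mathrm{Adv}_{R_1}^\pi(s,a)\,\mathrm{Adv}_\delta^\pi(s,a),\qquad\pi=\pi_\rho.$$
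Every term vanishes by Lemma 3.

*(b) implies (a).* The two objectives coincide and have a maximizer.

*(a) implies (c).* Fix $x_0$ with positive entries, and take
$$h(x)=\nabla U_\theta(x_0)\cdot(x-x_0)+\Lambda\sqrt{1+\|x-x_0\|^2}.$$
Since $U_\theta$ is smooth and bounded, its first-order remainder at $x_0$ is $O(\min\{\|x-x_0\|^2,\|x-x_0\|\})$. For large $\Lambda$, the cost is therefore admissible and $x_0$ is the unique optimum for $\theta$. By (a), $x_0$ is also optimal for $\theta'$, so $\nabla U_\theta(x_0)=\nabla U_{\theta'}(x_0)$. By Lemma 1, $U_\theta-U_{\theta'}$ is constant on $\mathbf R^\Omega$.

Fix a deterministic $\sigma$. For all sufficiently negative $\xi\in\mathbf R^{\Omega_\sigma}$, Lemma 2 gives
$$F_\sigma\big(e^{(\alpha^\sigma(r)+\xi)/\tau}\big)=F_\sigma\big(e^{(\alpha^\sigma(r')+\xi)/\tau'}\big).$$
There is no additive constant, because both sides tend to $F_\sigma(0)$. Send all entries except $\xi_j$ to $-\infty$, and then compare leading terms as $\xi_j\to-\infty$. If $\partial_jF_\sigma(0)\neq0$, we obtain $\tau=\tau'$ and $\alpha_j^\sigma(\delta)=0$. This proves equation 5.

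A nontrivial leader assigns different values to two deterministic policies, and hence to two that differ by a single switch. So some $\partial_jF_\sigma(0)$ is nonzero, and $\tau=\tau'$. Proposition 1 gives the rest of (c). ∎

### A.3 Proof of Theorem 2

Assumption 1 holds throughout this subsection. We first prove part (a) for almost every $P$, and then show that the exceptions lie on a hypersurface.

**Lemma 4.** *There is a set $\mathcal P^\circ\subseteq\mathcal P_\Gamma$ of full measure with the following property. Let $P\in\mathcal P^\circ$, let $z$ be a pair at a decision state, and let $\sigma$ be a deterministic policy that is optimal from every state for the reward $e_z$. Then the gaps $\Delta_j=-\alpha_j^\sigma(e_z)$ are positive and linearly independent over $\mathbf Q$.*

*Proof.* Let $s_z$ be the state of $z$. An optimal $\sigma$ uses $z$ and can reach $s_z$ from every decision state. These two properties depend only on $\Gamma$. Fix any $\sigma$ that has them, and regard $v=V_{e_z}^\sigma$ as a rational function of $P$. Since $v=v(s_z)g_{s_z}^\sigma$, the state $s_z$ has strictly the largest value, and only the terminal state has value zero.

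Call two distinct states *tied* if their values agree identically on $\mathcal P_\Gamma$. We claim that there are no ties. Otherwise, fix some $P_0$ and choose a tied pair $u,u'$ with the largest common value at $P_0$. Neither state is terminal or equal to $s_z$.

Let $k,k'\in\Gamma(u,\sigma(u))$. Moving probability from $k'$ to $k$ in this row changes $v(u)-v(u')$ at the rate
$$\gamma\kappa\,\big(v(k)-v(k')\big)\big(1-g_u^\sigma(u')\big),$$
where $\kappa\ge1$ and $g_u^\sigma(u')\le\gamma$. This rate vanishes identically. So all successors of $(u,\sigma(u))$ are tied, and there are at least two of them. Their common value is $v(u)/\gamma>v(u)$, which contradicts the choice of $u,u'$.

For $j=(s,a)\in\Omega_\sigma$ we have $\Delta_j=v(s)-\gamma P_j\cdot v$. The row $P_j$ enters neither $v$ nor any other gap. Since two successors of $j$ are not tied, $\Delta_j$ does depend on $P_j$. Hence $m\cdot\Delta$ is a nonzero rational function of $P$ for every nonzero integer vector $m$.

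Remove its zero set for each of the countably many triples $(z,\sigma,m)$. The gaps of an optimal policy are nonnegative, so independence makes them positive. ∎

**Lemma 5.** *If $P\in\mathcal P^\circ$ and $R$ is not a shaping term, then $D(R)$ contains every decision state.*

*Proof.* Suppose that a decision state $s$ is not in $D(R)$. For each decision state $k\ne s$, consider the function $a\mapsto P_{sa}\cdot g_k^\pi$. It is nonconstant when $\pi$ is the optimal policy of Lemma 4 for a pair at $k$, because the gaps at $s$ are positive. It is rational in $\pi$, so it is nonconstant on an open dense set of policies. Choose $\pi$ in all these sets.

Suppose that $\mathrm{Adv}_R^\pi(k,b)\neq0$. Then $k$ is a decision state, and $k\ne s$ by Lemma 3. By equation 3, switching $k$ to $b$ changes $Q_R(s,\cdot)$ by a nonconstant function. But Lemma 3 makes $Q_R(s,\cdot)$ constant both before and after the switch. Hence $\mathrm{Adv}_R^\pi=0$ everywhere, and $R$ is a shaping term. ∎

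*Step 1: Part (a) for $P\in\mathcal P^\circ$.* Let the leader be nontrivial. Suppose that $U_\theta(te_z)-U_{\theta'}(te_z)$ is constant on an open interval. By Lemma 1, it is constant on $\mathbf R$.

Take $\sigma$ and $\Delta$ from Lemma 4. Write $F_\sigma(w)=\sum_mb_mw^m$, $\alpha=\alpha^\sigma(r)$ and $\alpha'=\alpha^\sigma(r')$. The function $F_\sigma$ is nonconstant, since otherwise $W$ would be constant by analyticity and the leader would be trivial. For large $t$,
$$U_\theta(te_z)=\sum_{m\in\mathbf N^n}b_m\,e^{m\cdot\alpha/\tau}\,e^{-t\,m\cdot\Delta/\tau},$$
and likewise for $\theta'$.

These series converge absolutely. The numbers $m\cdot\Delta$ are distinct, and only finitely many lie below any bound. We may therefore compare terms in order of decay. The slowest nonconstant terms give $\tau=\tau'$. The full comparison gives $m\cdot\alpha=m\cdot\alpha'$ whenever $b_m\ne0$.

It follows that $F_\sigma(e^{(\alpha+\xi)/\tau})=F_\sigma(e^{(\alpha'+\xi)/\tau})$ for *every* sufficiently negative vector $\xi$. Thus $U_\theta=U_{\theta'}$ on an open subset of $\mathbf R^\Omega$, and hence everywhere.

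As the leader is nontrivial, $\mu$ gives positive mass to a decision state, so all decision states are reachable. Theorem 1 gives $D(R_1)\cap D(r'-r)=\emptyset$. By Lemma 5, $D(r'-r)$ is empty, and the followers are equivalent.

*Step 2: The exceptions lie on a hypersurface.* Represent followers as $(\tau\log\pi,\tau)$ with $\pi$ interior. By equation 4, the response to $te_z$ solves $\dot\pi=X(\pi)/\tau$, where
$$X(\pi)(s,a)=\pi(s,a)\,\mathrm{Adv}^\pi_{e_z}(s,a).$$
The $i$-th derivative of $U_\theta(te_z)$ at zero is therefore $\tau^{-i}(X^iV_1)(\pi)$, where $X$ acts by directional differentiation. The function $X^iV_1$ is rational in $(P,\mu,R_1,\pi)$, with a power of $\det(I-\gamma P_\pi)$ as its denominator.

By analyticity, the two curves differ by a constant exactly when all derivatives of order $i\ge1$ agree. After clearing denominators, this is a family of polynomial equations in $(P,\mu,R_1,\pi,\pi',\tau,\tau')$. By Hilbert's basis theorem, finitely many of them define the same set. The conditions that the leader is nontrivial and that $(\pi,\tau)\ne(\pi',\tau')$ are semialgebraic.

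Projections of semialgebraic sets are semialgebraic, and a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Chapter 2). The set of $P$ for which (a) fails for some $z,\mu,R_1,\theta,\theta'$ is thus semialgebraic. By Step 1, it has empty interior in $\mathcal P_\Gamma$. This gives $q$ and proves (a).

*Step 3: Part (b).* A trivial leader has no positive optimal payment, so let the leader be nontrivial. Define
$$E=\Big\{t\in\mathbf R:\tfrac{d}{dt}U_\theta(te_z)=\tfrac{d}{dt}U_{\theta'}(te_z)\Big\}.$$
By equations 1 and 4, these sets form a definable family in $(\mathbf R,+,\cdot,\exp)$, with the model data as parameters. This structure is o-minimal (Wilkie, 1996). In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Let $N_0$ be this bound.

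By (a) and analyticity, $E$ is discrete, so $|E|\le N_0$. A common positive optimal payment $t$ at price $c$ belongs to $E$, and it determines $c$ as the common derivative. There are thus at most $N_0$ such prices. ∎

### A.4 Proof of Theorem 3

Index $\Omega_\sigma$ so that $0<\Delta_1<\dots<\Delta_n$. Write $\alpha=\alpha^\sigma(r)$, $u(t)=U_\theta(te_z)$ and $w_j=e^{(\alpha_j-\Delta_jt)/\tau}$. All limits below are uniform over $\Theta$. By Lemma 2, for large $t$,
$$u'(t)=\frac{G(w)}\tau,\qquad G(w)=-\sum_j\Delta_jw_j\,\partial_jF_\sigma(w)=\sum_j\beta_jw_j+O(\|w\|^2).$$
Assumption 2 gives $\beta_j>0$ for all $j$.

*Step 1: The optimum is large and unique.* We have $u''(t)=-\tau^{-2}\Delta_1\beta_1w_1(1+o(1))$, so $u$ is strictly concave beyond some $t_0>0$. By equation 2, $u(t)<V_1(\sigma)$ for every $t$, while $u(t)\to V_1(\sigma)$.

By compactness, $V_1(\sigma)-u(t)$ is bounded away from zero for $t\in[0,t_0]$ and $\theta\in\Theta$. For small $c$, one fixed larger payment therefore beats every $t\le t_0$. The optimal payment is then the unique $t>t_0$ with $G(w)=c\tau$.

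*Step 2: A formula for the optimum.* Put $c=e^{-y}$, $\lambda_j=\Delta_j/\Delta_1$ and $\omega_j=\lambda_j-1$. Define
$$p_0=\tau,\qquad p_1=\alpha_1-\tau\log(\tau/\beta_1),\qquad p_j=e^{(\alpha_j-\lambda_j\alpha_1)/\tau}(\tau/\beta_1)^{\omega_j}\quad(j\ge2).$$
The vector $p$ determines $(\alpha,\tau)$, and hence the equivalence class of the follower.

Let $\zeta_1=p_0e^{-y}/\beta_1$ and $\zeta_j=p_je^{-\omega_jy}$ for $j\geq2$. Substitute $\Delta_1t=p_0y+p_1+p_0\eta$. Then
$$w_1=\zeta_1e^{-\eta},\qquad w_j=\zeta_1\zeta_je^{-\lambda_j\eta}\quad(j\ge2),\qquad c\tau=\beta_1\zeta_1.$$
After division by $\beta_1\zeta_1$, the equation $G(w)=c\tau$ becomes
$$e^{-\eta}+\sum_{j\ge2}\frac{\beta_j}{\beta_1}\zeta_je^{-\lambda_j\eta}+\zeta_1\Psi(\eta,\zeta)=1,$$
where $\Psi$ is analytic near zero and does not depend on the follower.

The implicit function theorem gives an analytic solution $\eta(\zeta)$ with $\eta(0)=0$ and $\partial_j\eta(0)=\beta_j/\beta_1$ for $j\ge2$. The corresponding $t$ tends to infinity with $y$. For large $y$, the optimal payment is therefore $T(y,p)/\Delta_1$, where
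$$T(y,p)=p_0y+p_1+p_0\,\eta(\zeta).\tag{6}$$

*Step 3: Counting intersections.* Differentiating equation 6 gives $\partial_yT=p_0(1-H(\zeta))$, where
$$H=\zeta_1\partial_1\eta+\sum_{j\ge2}\omega_j\zeta_j\partial_j\eta.$$
This derivative does not depend on $p_1$, and
$$\partial_{p_0}\partial_yT=1-H-\zeta_1\partial_1H,\qquad\partial_{p_j}\partial_yT=-p_0e^{-\omega_jy}\,\partial_jH\quad(j\ge2).$$
Here $H(0)=0$, and $\partial_jH(0)=\omega_j\beta_j/\beta_1>0$ for $j\ge2$.

Let $p,p'$ come from two followers in $\Theta$. The segment between them stays in a fixed compact set on which $p_0$ is bounded away from zero. Integrating along it gives
$$\partial_yT(y,p)-\partial_yT(y,p')=\sum_{j\in\{0,2,\dots,n\}}(p_j-p_j')f_j(y),\tag{7}$$
where $f_j$ is the average of $\partial_{p_j}\partial_yT$ over the segment.

Set $\omega_0=0$. The $y$-derivative of an analytic function of $\zeta$ is again analytic in $\zeta$ and vanishes at $\zeta=0$. Therefore, for $0\le i<n$,
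$$f_j^{(i)}(y)=e^{-\omega_jy}\big(k_j(-\omega_j)^i+o(1)\big),$$
where $0^0=1$ and $|k_j|$ is uniformly bounded above and away from zero.

The numbers $\omega_0,\omega_2,\dots,\omega_n$ are distinct. After removing the exponential factors, the Wronskian of any subfamily of the $f_j$ equals $\prod k_j$ times a nonzero Vandermonde determinant, plus $o(1)$. All these Wronskians are thus nonzero beyond some $y_0$ depending only on the model and $\Theta$. Take $c_0\le e^{-y_0}$ small enough for Steps 1 and 2.

We use the following classical criterion (Karlin & Studden, 1966, Chapter XI). If every initial subfamily of $m$ smooth functions has a nowhere vanishing Wronskian on an interval, then every nontrivial linear combination has at most $m-1$ zeros there.

If the optimal payments agree at $n+1$ prices, Rolle's theorem gives $n$ zeros of the function in equation 7. Hence $p_j=p'_j$ for all $j\neq1$, and equation 6 gives $p_1=p_1'$. If the temperatures are equal, the term $j=0$ is absent and $n$ prices suffice. This proves (a).

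*Step 4: Sharpness.* Around an interior point of $\Theta$, vary $\tau$ and the entries of $r$ on $\Omega_\sigma$. This gives an $(n+1)$-dimensional ball of pairwise inequivalent followers. By equation 6, the optimal payments at $n$ prices define a continuous map from its boundary sphere to $\mathbf R^n$. By the Borsuk–Ulam theorem, two antipodal followers have the same image. Holding $\tau$ fixed gives the statement for $n-1$ prices. ∎

### A.5 Proof of Theorem 4

*Part (a).* Let $m=\ell^K$. If $m\ge|S|$, take both followers equal to $(\tau\log\pi^0,\tau)$. Otherwise, for $u\in[-1,1]^S$ define
$$\pi^{(u)}(s,\cdot)=\frac{1-u_s}2\pi^0(s,\cdot)+\frac{1+u_s}2\pi^1(s,\cdot),\qquad\theta_u=(\tau\log\pi^{(u)},\tau).$$
Expand $f_u=U_{\theta_u}-U_{\theta_{-u}}$ in tensor Chebyshev polynomials on $[0,B]^Z$, with coefficients $a_k(u)$ for $k\in\mathbf N^K$. The coefficients with $\max_ik_i<\ell$ define a continuous odd map from the cube to $\mathbf R^m$.

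Restrict this map to the union of the $m$-dimensional faces of the cube. That union is $(m-1)$-connected, being the $m$-skeleton of a contractible cell complex, and $u\mapsto-u$ acts freely on it. An $(m-1)$-connected space with an involution admits no continuous equivariant map to the antipodal sphere of dimension $m-1$ (Matoušek, 2003, Section 5.3). The restricted map therefore has a zero $u$. At most $m$ coordinates of $u$ differ from $\pm1$, which gives both statements about the policies.

The Bernstein ellipse for $[0,B]$ with parameter $1+\nu$ has semiminor axis at most $B\nu/2<\tau(1-\gamma)^{3/2}$. By Lemma 1, $f_u$ is holomorphic and bounded by $M=4/(1-\gamma)$ on the product of $K$ filled ellipses.

The Chebyshev coefficient estimate (Trefethen, 2013, Theorem 8.1), applied in each variable, gives $|a_k|\le2^KM(1+\nu)^{-\sum_ik_i}$. Only indices with $\max_ik_i\ge\ell$ remain, so
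$$\sup_{[0,B]^Z}|f_u|\le2^KMK(1+\nu)^{-\ell}\Big(\frac{1+\nu}\nu\Big)^K\le MK(4/\nu)^Ke^{-\nu\ell/2}\le\epsilon.$$

*Part (b).* Fix an integer $L\ge2$. At the initial state, the follower chooses $y\in\{0,\dots,L\}^K$ and moves to a state $s_y$. There it chooses $b\in\{0,1\}$, and the leader receives $b$. Under either action, it moves to state $j\in\{1,\dots,K\}$ with probability $y_j/(KL)$, and otherwise terminates. Each state $j$ has one action, which terminates. These $K$ pairs form $Z$.

Both $\pi^0$ and $\pi^1$ are uniform at the initial state. At each $s_y$, they choose $b=1$ with probabilities $1/4$ and $3/4$, respectively.

Consider a follower whose unpaid policy is a statewise mixture of these, and let $p_y$ be its probability of $b=1$ at $s_y$. Payments on $Z$ do not affect $p_y$. Equation 1 gives
$$U_\theta(x)=\gamma\,\frac{\sum_yp_y\xi^y}{\sum_y\xi^y},\qquad\xi_j=\exp\Big(\frac{\gamma^2x_j}{KL\tau}\Big).$$
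With $\lambda=\min\{1,\gamma^2B/(K\tau)\}$, the range of $\xi$ contains $[1,1+\lambda/L]^K$. On this box, the denominator is at most $(L+1)^K2^{KL}$. If two such followers have objectives within $\epsilon$, the polynomial $\sum_y(p_y-p_y')\xi^y$ is therefore bounded there by $\epsilon\gamma^{-1}(L+1)^K2^{KL}$.

Interpolate at $L+1$ equally spaced points in each variable. The spacing is $\lambda/L^2$, so the absolute values of the coefficients of each one-dimensional Lagrange polynomial sum to at most $(3L^2/\lambda)^L$. Hence
$$\max_y|p_y-p_y'|\le\epsilon\gamma^{-1}(L+1)^{2K}(6L^2/\lambda)^{KL}\le\epsilon\,e^{C'L\log L},$$
where $C'$ depends only on $K,B,\tau,\gamma$.

Take $L$ to be the integer part of a sufficiently small constant times $\log(1/\epsilon)/\log\log(1/\epsilon)$. The right side is then less than $1/2$. So $\{p_y,p_y'\}\ne\{1/4,3/4\}$ for every $y$, and all $(L+1)^K$ states $s_y$ are exceptional. ∎
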